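# Detecting sparse excitation over networks: rare bursts and the optimal delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $d$ Poisson event streams is monitored, and at an unknown time a few of its edges begin to carry weak Hawkes excitation. How soon can this be noticed? For sparse changes in Gaussian streams, the optimal delay is proportional to $\log d$, with a constant given by the Ingster–Donoho–Jin boundary. We show that event data behave differently. On every network of small degree there is a critical excitation strength, a negative power of $\log d$. Above it, the minimax delay tends to zero as the network grows, and we find its exponent. Below it, the delay jumps beyond order $\log d$, and we find its exact constant. Over a range of strengths this constant is strictly smaller than the Gaussian one. Both effects come from rare bursts, and both disappear on a star. One procedure, which counts large local likelihood ratios, attains the optimal delay on networks of small degree without knowing the sparsity or the strength.

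## I. Introduction

A rumor, an outbreak or a cascading fault often starts on a small part of a large network. Li, Xie, Farajtabar, Verma and Song [1] model such an onset as a change from independent Poisson streams to a Hawkes process. They detect it by adding local log-likelihood ratios over the network in a sliding window, so that weak local evidence accumulates. We ask how quickly any procedure can detect this change when it is weak and confined to a few unknown edges.

There is an obvious guess. A weak change gives each edge a nearly normal log-likelihood ratio, with some information $I$ per unit time. For normal streams, Chan [2] proved that the optimal delay in the sparse regime is an explicit constant times $(\log d)/I$. One would expect the same formula here.

The guess fails because excitation changes the price of a burst. Roughly, a Poisson node emits $k$ events in a short time $\delta$ with probability $(\delta/k)^k$. Under excitation of strength $\alpha$, the probability is about $(\alpha\delta)^k$. Such a burst is very unlikely on any given edge. Among polynomially many affected edges, however, a few produce bursts that the entire Poisson network could not explain.

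**Our contributions.** We determine the outcome of the competition between bursts and ordinary accumulation.

(*i*) We find the minimax delay on every network with $d^{1+o(1)}$ edges and maximum degree $d^{o(1)}$ (Theorem 1). It tends to zero above a critical strength and exceeds order $\log d$ below it. In the second regime we obtain the exact constant, which gives a new detection boundary.

(*ii*) We attain these limits with one procedure, whose threshold is explicit and controls the average run length (ARL) at every network size. The affected edges may share nodes or form cycles, and the post-change process need not be stable.

(*iii*) We identify the role of topology. In the fast regime, node counts suffice and the edges need not be known (Proposition 1). On a star there is no fast regime, and the Gaussian formula is a lower bound (Proposition 2).

**Related work.** Later detectors for Hawkes networks include the CUSUM and generalized likelihood ratio procedures of [3] and the score scan for clustered changes in [4]. The different problem of recovering the edges is studied in [5], [6]. We know of no earlier sharp delay for a sparse change in a growing Hawkes network.

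The closest results concern independent normal streams. The sparse detection boundary is due to Ingster [7] and Donoho and Jin [8]. Following Xie and Siegmund [9], Chan [2] obtained its sequential form. We use his scaling of sparsity and ARL, and his reduction of the lower bound to one window, which goes back to Lai [10]. A sufficiently large increase in variance can make the normal boundary vanish [11], [12]. Bursts have an analogous effect here, although the change tends to zero.

Cai and Wu [13] and Kotekal [14] express the boundary for general independent mixtures through the tails of the likelihood ratio. Counting exceedances is the idea of higher criticism [8], which Gao and Ma [15] applied to likelihood ratios. Our work consists in finding the relevant tails for Hawkes data, and in making the resulting bounds hold when edges interact.

Section II gives the model and Section III the procedure. Section IV states the results, Section V illustrates them, and Section VI concludes. The proofs are in the appendices.

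## II. Model and Formulation

### A. Events over a network

Let $E$ be a known set of directed edges on $d$ nodes. The edge $e=(u,v)$ allows its source $v$ to excite its target $u$. Loops are permitted. Let $\Delta$ be the largest number of edges incident to a node.

Fix known constants $\mu,\beta>0$, and let $\varphi(t)=\beta\mathrm e^{-\beta t}$. As in [1], the counting process $N^u$ has intensity
$$
\lambda^u_t=\mu+\sum_v\alpha_{uv}\int_{(\kappa,t)}\varphi(t-\tau)\,dN^v_\tau ,
$$
where the integral vanishes until the change-point $\kappa$. We write $\mathbb P_{\kappa,A}$ for the law with influence matrix $A=(\alpha_{uv})$, and $\mathbb P_\infty$ for the law without a change.

We use the Poisson embedding [16]. Each node has an independent unit-rate Poisson measure $\Pi_u$ on time $\times$ height, and $N^u$ records the points lying under the graph of $\lambda^u$. Points of height at most $\mu$ are called *immigrants*.

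### B. Local likelihood ratio

Shift time so that the current window is $(0,L]$. For an edge $e=(u,v)$ and a strength $\alpha$, put
$$
g_t=\int_{(0,t)}\varphi(t-\tau)\,dN^v_\tau,\qquad w_t=\frac{\alpha g_t}{\mu},
$$
$$
\ell_e=\int_0^L\log(1+w_t)\,dN^u_t-\mu\int_0^Lw_t\,dt. \tag{1}
$$
This is the statistic of [1] for a matrix with one nonzero entry. Thus $\ell_e=\log(d\mathbb P_1/d\mathbb P_0)$, where $\mathbb P_0$ has no change and $\mathbb P_1$ activates only $e$, with strength $\alpha$, at time $0$.

If $N^v$ is Poisson, the ergodic theorem for shot noise gives
$$
\frac1L\int_0^Lg_t^2\,dt\to\mu^2+\frac{\mu\beta}2\quad\text{in probability as }L\to\infty. \tag{2}
$$
The long-run average of $\mu w_t^2/2$ is therefore
$$
I=\alpha^2(2\mu+\beta)/4 .
$$
This is the leading term of the information per unit time for a weak edge.

### C. Sparse changes

Let $\mathcal A$ consist of the nonnegative matrices supported on $E$ that have at least $s$ nonzero entries, each at least $\alpha$. For a stopping time $T$, define
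$$
D(T)=\sup_{A\in\mathcal A}\ \sup_{\kappa\ge0}\ \mathbb E_{\kappa,A}[T-\kappa\mid T>\kappa],
\qquad
D^*=\inf_{T:\ \mathbb E_\infty T\ge\gamma}D(T).
$$

**Throughout, $n=\log d$.** As $d\to\infty$, we assume $\alpha<1$, $\gamma\ge d$, and
$$
s=d^{1-\sigma+o(1)},\qquad \alpha=n^{-b+o(1)},\qquad \log\gamma=d^{\zeta+o(1)}, \tag{3}
$$
where $b\ge0$, $0\le\zeta<1$ and
$$
\theta:=\frac{\sigma}{1-\zeta}\in\Big(\frac12,1\Big).
$$
This is the range in which normal streams require a logarithmic delay [2]. A fixed strength has $b=0$, and a polynomial ARL has $\zeta=0$. The network has *small degree* if
$$
\Delta=d^{o(1)},\qquad |E|=d^{1+o(1)}. \tag{4}
$$

## III. Sequential Change-Point Detection

We aggregate the statistics (1) by counting the large ones. Let $\Gamma$ be the set of integer powers of $1+1/n$ in $[1/d,d]$, and let
$$
\mathcal G=\Gamma\times\Gamma\times\{1,\dots,\lceil n^2\rceil\}.
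$$
Each of these $O(n^6)$ triples specifies a strength, a window length $L$ and a level $y$. For a given triple, compute (1) on $(t-L,t]$ and set
$$
K_t=\#\{e\in E:\ell_e\ge y\},\qquad \bar K=\mathbb E_\infty K_t .
$$
The mean $\bar K$ involves only two null probabilities, one for loops and one for other edges.

The procedure $T_\circ$ stops at the first $t\in\{1/d,2/d,\dots\}$ at which some triple with $L\le t$ satisfies
$$
K_t\ge\bar K+2\Delta\big(\sqrt{2\bar Kx}+x\big),\qquad x=\log(4\Delta d|\mathcal G|\gamma). \tag{5}
$$
It uses neither $s$ nor the true strength.

## IV. Optimal Detection Delay

Two kinds of window occur, and we describe both by a pair $(a,r)$.

- A *short window* has $L=n^{-a+o(1)}$ with $a>0$. We then set $r=0$.
- A *long window*, considered only when $b>0$, has $IL/n\to r\in(0,\infty)$. We then set $a=0$.

Let $\bar p$ be the largest $p\le2$ such that $p(1-b)\le1+a$. Since $a+b>0$, we have $\bar p>1$. The first lemma bounds the moments of the likelihood ratio by those of a normal shift, up to order $\bar p$.

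**Lemma 1** (Truncated moments). *Take a short or long window and $1<p<\bar p$. For large $d$ there is an event $B_e$, determined by $N^v$ in the window, such that $\mathbb P_0(B_e^c)\le d^{-3}$, $\mathbb P_1(B_e^c)\le d^{-3}$ and*
$$
\mathbb E_0[\mathrm e^{p\ell_e};B_e]\le d^{\,p(p-1)r+o(1)}.
$$

The second lemma produces large values of $\ell_e$ after the change, whatever the other edges do.

**Lemma 2** (Large local statistics). *Take a short or long window, $1<p\le\bar p$ and $\xi\ge0$, with $\xi=0$ unless $p(1-b)=1+a$. Put*
$$
\chi=(p-1)^2r+(a+b)\xi,\qquad \omega=(2p-1)r+(1-b)\xi . \tag{6}
$$
*Suppose that the change occurs no later than the start of the window, and that $\alpha_{uv}\ge\alpha$. Let $\mathbb P$ be the conditional law given the past at the start of the window. There is a probability density $Z_e$, depending only on $\Pi_u$ and $\Pi_v$ in the window, such that $\mathbb Q_e=Z_e\cdot\mathbb P$ satisfies*
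$$
\mathbb Q_e\big(Z_e\le d^{\chi+\epsilon},\ \ell_e\ge(\omega-\epsilon)n\big)\to1
$$
*for every $\epsilon>0$. The convergence is uniform in $e$, in the past, and in the nonnegative matrix $A$.*

Our main result involves the function
$$
\rho(\theta,b)=\frac{(1-c)(c+\theta-1)}{c},\qquad c=\min\Big\{b,\ \frac12,\ \sqrt{1-\theta}\Big\}.
$$

**Theorem 1** (Minimax delay). *For every $d\ge2$, we have $\mathbb E_\infty T_\circ\ge\gamma$. Under (3) and (4), the following hold for both $D=D^*$ and $D=D(T_\circ)$.*

*(i) If $b<1-\theta$, then*
$$
D=(\log d)^{-(1-\theta-b)/\theta+o(1)}\to0 .
$$

*(ii) If $b>1-\theta$, then*
$$
D=(1+o(1))\,(1-\zeta)\,\rho(\theta,b)\,\frac{\log d}{I}.
$$

**Table I.** The constant in Theorem 1(ii).

| Range | $\rho(\theta,b)$ | Comparison with normal streams [2] |
|---|---|---|
| $1-\theta<b<\min\{\frac12,\sqrt{1-\theta}\}$ | $(1-b)(b+\theta-1)/b$ | strictly smaller |
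| $\theta\le\frac34,\ b\ge\frac12$ | $\theta-\frac12$ | equal |
| $\theta\ge\frac34,\ b\ge\sqrt{1-\theta}$ | $(1-\sqrt{1-\theta})^2$ | equal |

*Remark 1* (Interpretation). In (6), the terms in $r$ describe a slight excess of events throughout the window. The terms in $\xi$ describe one burst of $\xi n/\log n$ events. In regime (i), bursts alone reveal the change. In the first row of Table I, the decisive edges have both an excess and a burst. As $b$ crosses $1-\theta$, the exponent of $\log d$ in the delay jumps from $0$ to $3-2\theta$.

*Remark 2* (Truncation is necessary). On a loop, $k$ events in the window give
$$
\mathrm e^{\ell_e}\ge \mathrm e^{-k}(\alpha\beta\mathrm e^{-\beta L}/\mu)^{k-1}(k-1)!,
$$
and have null probability $\mathrm e^{-\mu L}(\mu L)^k/k!$. Hence $\mathbb E_0\mathrm e^{p\ell_e}=\infty$ for every $p>1$. In particular, the moment hypothesis of [14, Theorem 1] fails.

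**Proposition 1** (Unknown topology). *Assume (3) and $b<1-\theta$. In (5), let $K_t$ count the nodes with at least $y$ events in the window, and replace $\Delta$ by $1$. This procedure uses neither $E$ nor $\beta$, and its ARL is at least $\gamma$. Its delay is at most $(\log d)^{-(1-\theta-b)/\theta+o(1)}$, uniformly over all nonnegative matrices with at least $s$ node-disjoint edges of strength at least $\alpha$.*

**Proposition 2** (Star network). *Assume (3), and let $E$ consist of the $d-1$ edges from one hub to the other nodes. For every $b\ge0$,*
$$
D^*\ge(1-o(1))\,(1-\zeta)\,\rho(\theta,\tfrac12)\,\frac{\log d}{I}.
$$

## V. Examples

Take $\gamma=d$ and $s=\lceil d^{1/4}\rceil$, so that $\theta=3/4$. Compare the chain and the star, two topologies used in [1].

| Strength $\alpha$ | Optimal delay on the chain | Asymptotic lower bound on the star |
|---|---|---|
| any fixed value in $(0,1)$ | $n^{-1/3+o(1)}$ | $n/(4I)\asymp n$ |
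| $n^{-1/5}$ | $n^{-1/15+o(1)}$ | $n/(4I)\asymp n^{7/5}$ |
| $n^{-1/3}$ | $\sim n/(6I)\asymp n^{5/3}$ | $n/(4I)$ |
| $n^{-1/2}$ | $\sim n/(4I)\asymp n^{2}$ | $n/(4I)$ |

The two networks have the same number of edges, and a single active edge has the same law in both. They differ because the burst in Lemma 2 needs a smaller burst at the source to ignite it. The chain offers many independent sources, while the star offers one.

## VI. Summary

We have found the optimal delay for detecting sparse excitation in a Poisson network of small degree. The normal approximation predicts it correctly only for sufficiently weak changes. For stronger changes it gives the wrong constant, and then the wrong order.

The delay results are asymptotic, and their error terms decay slowly. We make no claim about performance at a particular network size. The critical exponent $b=1-\theta$ and pre-change networks that are already excited are not treated.

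## Appendix A. Proof of Theorem 1

Constants $C$ do not depend on $d$. For $1<p\le2$, let $h_p(z)=(1+z)^p-1-pz$. Subadditivity of $z^{p-1}$ gives $|h_p'(z)|\le p|z|^{p-1}$, and $h_p''\le p(p-1)$ on $[0,\infty)$. Hence
$$
h_p(z)\le|z|^p\quad(z\ge-1),\qquad h_p(z)\le\tfrac12p(p-1)z^2\quad(z\ge0). \tag{7}
$$
By greedy coloring, every subset of $E$ splits into at most $2\Delta$ classes of node-disjoint edges.

### 1) False alarms

Under $\mathbb P_\infty$, the statistics within a class are independent. By Bernstein's inequality, the count in a class exceeds its mean by $\sqrt{2\bar Kx}+x$ with probability at most $\mathrm e^{-x}$. A union bound over classes, triples and inspection times gives
$$
\mathbb P_\infty(T_\circ\le t)\le 2\Delta\,|\mathcal G|\,td\,\mathrm e^{-x}=t/(2\gamma).
$$
Thus $\mathbb E_\infty T_\circ\ge\int_0^{2\gamma}(1-t/(2\gamma))\,dt=\gamma$.

### 2) Reduction to two claims

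Define
$$
f(p)=\frac{p\theta-1}{p(p-1)},\qquad \rho^*=\max_{1<p\le\bar p}f(p).
$$
We prove the following for both short and long windows.

**(A)** If $r<(1-\zeta)\rho^*$, then $D^*\ge(1-o(1))L$.

**(B)** If $r>(1-\zeta)\rho^*$, then $D(T_\circ)\le(1+o(1))L$.

These claims imply the theorem. If $b<1-\theta$, use short windows. Then $r=0$, and $\rho^*$ has the sign of $\bar p\theta-1$, which is the sign of $a-(1-\theta-b)/\theta$. This gives (i).

If $b>1-\theta$, use long windows and put $c=1-1/p$. Then $f=2-\theta-c-(1-\theta)/c$ on $0<c\le\min\{b,1/2\}$. This expression increases up to $c=\sqrt{1-\theta}$ and decreases afterwards. Hence $\rho^*=\rho(\theta,b)>0$, which gives (ii).

### 3) Proof of (A)

Choose $1<p<\bar p$ with $r<(1-\zeta)f(p)$. Equivalently,
$$
1-p\sigma+p(p-1)r<\zeta. \tag{8}
$$
Let $\mathbb E_\infty T\ge\gamma$. There is a $\kappa\in\{0,L,2L,\dots\}$ with $\mathbb P_\infty(T>\kappa)>0$ and
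$$
\mathbb P_\infty(T\le\kappa+L\mid T>\kappa)\le2L/\gamma,
$$
since otherwise a geometric bound would give $\mathbb E_\infty T\le\gamma/2$.

By (4), we can choose $m=d^{1+o(1)}$ node-disjoint edges. At time $\kappa$, activate each independently with strength $\alpha$ and probability $\pi=2s/m=d^{-\sigma+o(1)}$. The resulting matrix lies in $\mathcal A$ with probability $1-o(1)$. The likelihood ratio of this mixture on $(\kappa,\kappa+L]$ and its truncation are
$$
\Lambda=\prod_e(1-\pi+\pi\mathrm e^{\ell_e}),\qquad
\tilde\Lambda=\prod_e(1-\pi+\pi\mathrm e^{\ell_e}\mathbf 1_{B_e}).
$$
Under $\mathbb P_\infty$, the factors are independent of each other and of $\{T>\kappa\}$. By Lemma 1, $\mathbb E_\infty(\Lambda-\tilde\Lambda)\le md^{-3}\to0$.

Apply (7) to $z=\pi(\mathrm e^{\ell_e}\mathbf 1_{B_e}-1)$, whose mean is nonpositive. Lemma 1 and (8) give
$$
\log\mathbb E_\infty\tilde\Lambda^p\le m\pi^p\big(1+d^{\,p(p-1)r+o(1)}\big)=o(\log\gamma).
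$$
By Hölder's inequality, the mixture probability of $T\le\kappa+L$ given $T>\kappa$ is at most
$$
o(1)+\gamma^{o(1)}(2L/\gamma)^{1-1/p}.
$$
This tends to zero because $L=d^{o(1)}$ and $\gamma\ge d$. The probability of $T>\kappa$ does not depend on $A$. Hence some $A\in\mathcal A$ has $\mathbb P_{\kappa,A}(T>\kappa+L\mid T>\kappa)=1-o(1)$. The estimates are uniform in $T$, so (A) follows.

### 4) Proof of (B)

Round $\alpha$ and $L$ down to points of $\Gamma$. This changes them by factors $1+o(1)$ and preserves all hypotheses.

*Choice of parameters.* For $(p,\xi)$ as in Lemma 2, substitution in (6) gives
$$
\omega=pr+\frac{\chi}{p-1},\qquad p\omega-p(p-1)r=\omega+\chi. \tag{9}
$$
We claim that $(p,\xi)$ can be chosen so that
$$
\chi<1-\zeta-\sigma,\qquad \omega-\chi>2\sigma-(1-\zeta). \tag{10}
$$
Write $\chi_*=1-\zeta-\sigma$. If $\bar p=2$ and $r<\chi_*$, take $p=2$ and $\xi=0$. Then $\chi=r$ and $\omega-\chi=2r>2(1-\zeta)f(2)$, which is (10).

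Otherwise, for $0<\chi\le\chi_*$, take
$$
p=\min\{1+\sqrt{\chi/r},\ \bar p\},\qquad \xi=\frac{\chi-(p-1)^2r}{a+b},
$$
with $p=\bar p$ when $r=0$. If $\bar p=2$, then $r\ge\chi_*$ and so $\xi=0$. Thus $\xi>0$ forces $p=\bar p<2$, and the pair is allowed in Lemma 2. At $\chi=\chi_*$, (9) gives
$$
\omega>(1-\zeta)\Big(pf(p)+\frac{1-\theta}{p-1}\Big)=\sigma .
$$
By continuity, $\omega>\sigma$ also holds for some $\chi<\chi_*$. This proves (10).

*The null tail.* Fix a small $\epsilon>0$, and put $y=\lfloor(\omega-\epsilon)n\rfloor$ and $q=\max_e\mathbb P_0(\ell_e\ge y)$. Use Markov's inequality and Lemma 1 with an exponent slightly below $p$. By (9), for large $d$,
$$
q\le d^{-\omega-\chi+3\epsilon}+d^{-3}. \tag{11}
$$

*The active edges.* Consider a window that starts at or after $\kappa$, and condition on its past. Let $A$ have $s'\ge s$ active edges. Choose a node-disjoint subset $S$ of them with $|S|\ge s'/(2\Delta)$.

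Introduce independent uniform variables $U_e$ on $[0,1]$, and for $e\in S$ define
$$
F_e=\{U_e\le Z_e\,d^{-\chi-\epsilon}\le1\}.
$$
These events are independent, because they involve disjoint sets of Poisson measures. For every event $G$ determined by the Poisson measures,
$$
\mathbb P(F_e\cap G)=d^{-\chi-\epsilon}\,\mathbb Q_e\big(G\cap\{Z_e\le d^{\chi+\epsilon}\}\big).
$$
Lemma 2 therefore gives
$$
\mathbb P(F_e)\sim d^{-\chi-\epsilon},\qquad \mathbb P(F_e,\ \ell_e<y)=o(d^{-\chi-\epsilon}).
$$
By (10), $|S|d^{-\chi-\epsilon}\to\infty$. Apply Chebyshev's inequality to the number of $F_e$ that occur, and Markov's inequality to the number that occur with $\ell_e<y$. With probability $1-o(1)$, at least
$$
J=\frac{s'd^{-\chi-\epsilon}}{4\Delta}\ge d^{1-\sigma-\chi-\epsilon+o(1)}
$$
active edges satisfy $\ell_e\ge y$.

*The remaining edges.* Call an edge *touched* if one of its endpoints is the target of an active edge. There are at most $\Delta s'$ touched edges, and they include all active ones.

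Endpoints of untouched edges have intensity exactly $\mu$. The count over untouched edges therefore has its null law, with mean at least $\bar K-\Delta s'q$ and variance at most $2\Delta|E|q$. Consequently, with probability $1-o(1)$,
$$
K_t-\bar K\ge J-\Delta s'q-\sqrt{\Delta|E|qx}.
$$
Now $x=d^{\zeta+o(1)}$ and $\bar K\le|E|q$. Also, (10) implies
$$
\omega>0,\qquad 1-\sigma-\chi>\zeta,\qquad 2(1-\sigma-\chi)>1+\zeta-\omega-\chi .
$$
For small $\epsilon$, these inequalities and (11) show that $\Delta s'q$, $\Delta x$ and $\Delta\sqrt{|E|qx}$ are all $o(J)$. Hence (5) holds with conditional probability $1-o(1)$, uniformly in $A$ and in the past.

*The expected delay.* After $\kappa$, take successive disjoint windows of length $L$, each ending at the earliest possible inspection time. Each attempt takes time at most $L+1/d$ and succeeds with conditional probability $1-o(1)$. A geometric bound gives $D(T_\circ)\le(1+o(1))L$. ∎

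## Appendix B. Proof of Lemma 1

Under $\mathbb P_0$, the variable $\exp\{p\ell_e-\mu\int_0^Lh_p(w_t)\,dt\}$ is the terminal value of the exponential local martingale associated with the intensity $\mu(1+w_t)^p$. Its mean is at most one. It therefore suffices to find an event of the required probability on which
$$
\mu\int_0^Lh_p(w_t)\,dt\le p(p-1)rn+o(n). \tag{12}
$$
Under both $\mathbb P_0$ and $\mathbb P_1$, the intensity of $N^v$ is at most $\mu+\alpha g_t$. The following estimates use only this fact.

*Short window.* After $i$ events, the intensity of $N^v$ is at most $C(i+1)$. Comparison with a Yule process bounds the probability of at least $n$ events by $(1-\mathrm e^{-CL})^n$, which is at most $d^{-3}$ for large $d$. On the complement, $g_t\le\beta n$. By (7), the left side of (12) is then at most
$$
CL(\alpha n)^p=n^{p(1-b)-a+o(1)}=o(n).
$$

*Long window.* The process $g$ decays at rate $\beta$ and jumps by $\beta$ at each event of $N^v$. For a nondecreasing $C^1$ function $F$, set
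$$
X_t=F(g_{t+})-F(0)+\int_0^t\Big[\beta gF'(g)-(\mu+\alpha g)\big(\mathrm e^{F(g+\beta)-F(g)}-1\big)\Big]d\tau ,
$$
where $g=g_\tau$ in the integrand. Then $\mathrm e^{X_t}$ is a nonnegative supermartingale starting at one. Hence $\sup_{t\le L}X_t\le4n$ with probability at least $1-d^{-4}$.

Put $M=(\log n)^2$, so that $\alpha M^2\to0$ and $L\mathrm e^{-M/\beta}\to0$. Let $B_e$ be the event that this bound on $X$ holds for both of the following choices of $F$.

First take $F(g)=\log(1+\mathrm e^{(g-M)/\beta})$, and let $\psi=\beta F'$. Then $\mathrm e^{F(g+\beta)-F(g)}-1=(\mathrm e-1)\psi(g)$. For $\alpha\le1/4$, the integrand in $X_t$ is at least
$$
\psi(g)\,(g/2-2\mu)\ \ge\ \psi(g)\,g/4-2\mu\,\mathrm e^{(8\mu-M)/\beta}.
$$
Thus $F(g_{t+})+\frac14\int_0^t\psi(g)g\,d\tau\le4n+o(1)$ for all $t\le L$. Since $F(g)\ge(g-M)/\beta$, and $\psi(g)\ge1/2$ for $g>M$, we obtain
$$
\sup_{t\le L}g_t\le Cn,\qquad \int_0^Lg_t\mathbf 1\{g_t>M\}\,dt\le Cn. \tag{13}
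$$

Next take $F(g)=\alpha\int_0^g(\mu+\min\{z,M\})\,dz$, and write $\bar g=\min\{g,M\}$. Then
$$
\mathrm e^{F(g+\beta)-F(g)}-1\le\alpha\beta\,(\mu+\bar g+\beta/2+C\alpha M^2).
$$
Since $g\ge\bar g$, the integrand in $X_t$ is at least
$$
\alpha\beta\big[g\bar g-\mu^2-\mu\beta/2-C\alpha M^2(1+g)\big].
$$
We have $g\le1+g\bar g$, and $n/\alpha=o(L)$ because $L\asymp n/\alpha^2$. It follows that
$$
\int_0^Lg_t\bar g_t\,dt\le(1+o(1))\,L\,(\mu^2+\mu\beta/2). \tag{14}
$$

Apply the quadratic bound in (7) where $g_t\le M$, and the other bound where $g_t>M$. By (13) and (14),
$$
\mu\int_0^Lh_p(w_t)\,dt\le(1+o(1))\,p(p-1)IL+C(\alpha n)^p .
$$
The last term is $o(n)$ because $p(1-b)<1$. This proves (12). ∎

## Appendix C. Proof of Lemma 2

Put
$$
\delta=\min\{1,L/2\}=n^{-a+o(1)},\qquad M=(\log n)^2,\qquad j=\frac nM,\qquad k=\frac{\xi n}{\log n}.
$$
We define $\mathbb Q_e$ by raising the rates of $\Pi_u$ and $\Pi_v$ in three consecutive phases. Each extra rate is spread uniformly over a specified strip of heights. The rates are predictable, bounded for each $d$, and depend only on $\Pi_u$ and $\Pi_v$ in the window. Girsanov's theorem therefore gives a density $Z_e=Z^{(1)}Z^{(2)}Z^{(3)}$ with the required dependence.

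In each phase we also define a lower bound $\tilde w_t\le w_t$ and an extra rate $R_t\ge0$ received by $N^u$. If $\xi=0$, we change nothing in phases 2 and 3 and set $\tilde w=R=0$ there.

*Phase 1: a slight excess on $(0,L-2\delta]$.* This phase is empty for a short window. For a long window, let $\tilde g_t\le g_t$ be computed from the immigrants of $v$ alone. Set
$$
\tilde w_t=\alpha\min\{\tilde g_t,M\}/\mu,\qquad R_t=\mu(p-1)\tilde w_t,
$$
and give the immigrants of $u$ the extra rate $R_t$. Note that $\tilde w_t\le\alpha M/\mu\to0$.

Even if $u=v$, the immigrants of $v$ now have intensity between $\mu$ and $\mu(1+o(1))$. They can thus be sandwiched between Poisson processes of rates $\mu$ and $\mu'$, for any fixed $\mu'>\mu$. Apply the ergodic theorem as in (2), using a fixed truncation level for the lower bound. Letting that level increase and $\mu'\downarrow\mu$ gives
$$
\frac{\mu}{2n}\int_0^{L-2\delta}\tilde w_t^2\,dt\to r\quad\text{in }\mathbb Q_e\text{-probability}. \tag{15}
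$$
With $z_t=(p-1)\tilde w_t$, the $\mathbb Q_e$-compensator of $\log Z^{(1)}$ is
$$
\mu\int\big[(1+z_t)\log(1+z_t)-z_t\big]\,dt\le\frac\mu2\int z_t^2\,dt .
$$
Its martingale part has variance at most $C\alpha^2M^2L=o(n^2)$. By (15),
$$
\log Z^{(1)}\le(p-1)^2rn+o_{\mathbb Q_e}(n).
$$

*Phase 2: ignition on $(L-2\delta,L-\delta]$.* Give the immigrants of $v$ the extra rate $2j/\delta$, and set $\tilde w=R=0$. Their number in this phase is Poisson with mean $2j+\mu\delta$, so it lies in $[j,3j]$ with probability tending to one. On that event,
$$
\log Z^{(2)}\le3j\log\big(1+2j/(\mu\delta)\big)=o(n).
$$

*Phase 3: a burst on $(L-\delta,L]$.* If phase 2 produced fewer than $j$ immigrants, change nothing and set $\tilde w=R=0$. Otherwise, throughout this phase,
$$
w_t\ge\tilde w:=\alpha j\beta\mathrm e^{-2\beta}/\mu=n^{1-b+o(1)}.
$$
Here $b<1$, because $\xi>0$. Give the points of $\Pi_u$ below height $\mu(1+\tilde w)$ the extra rate $R=k/\delta$.

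All points in this strip are events of $N^u$, since $\lambda_t^u\ge\mu(1+w_t)$. Their number is Poisson with mean $k+O(j)\sim k$. With probability tending to one,
$$
\log Z^{(3)}\le(1+o(1))\,k\log\Big(1+\frac{k}{\delta\mu\tilde w}\Big)=(a+b)\xi n+o(n).
$$
Adding the three phases gives $\log Z_e\le\chi n+o_{\mathbb Q_e}(n)$.

*The value of the statistic.* Under $\mathbb Q_e$, the intensity of $N^u$ is at least $\mu(1+w_t)+R_t$. Other edges may make $w_t$ much larger than $\tilde w_t$. The following argument shows that this does no harm.

Let $\eta=n^{-1/2}$ and $\log_\eta z=(1-z^{-\eta})/\eta$. Define
$$
H(w,R)=[\mu(1+w)+R]\log_\eta(1+w)-\mu w .
$$
Then $H(0,R)=0$ and $\partial_wH\ge\mu(1-\eta)\log_\eta(1+w)\ge0$.

Write $\ell_e(t)$ for (1) integrated up to time $t$. The drift of $\mathrm e^{-\eta\ell_e(t)}$ is at most $-\eta H(w_t,R_t)\,\mathrm e^{-\eta\ell_e(t)}$. Since $w_t\ge\tilde w_t$, the process
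$$
\exp\Big\{-\eta\ell_e(t)+\eta\int_0^tH(\tilde w_\tau,R_\tau)\,d\tau\Big\}
$$
is a $\mathbb Q_e$-supermartingale. By Markov's inequality, with probability at least $1-\exp(-n^{1/4})$,
$$
\ell_e\ge\int_0^LH(\tilde w_t,R_t)\,dt-n^{3/4}. \tag{16}
$$

In phase 1, Taylor's formula gives $H(\tilde w_t,R_t)=(p-\frac12+o(1))\mu\tilde w_t^2$ uniformly. By (15), this phase contributes $(2p-1)rn+o_{\mathbb Q_e}(n)$. Phase 2 contributes zero. If $\xi>0$ and ignition succeeds, then $H(\tilde w,0)\ge0$ shows that phase 3 contributes at least
$$
k\log_\eta(1+\tilde w)=(1-b)\xi n+o(n).
$$
Hence $\ell_e\ge\omega n-o_{\mathbb Q_e}(n)$.

Finally, the law of $(Z_e,\tilde w,R)$ under $\mathbb Q_e$ does not involve $A$ or the past, and depends on $e$ only through whether it is a loop. The probability bound in (16) is also uniform. ∎

## Appendix D. Proofs of the Propositions

*Proof of Proposition 1.* Node counts are independent under $\mathbb P_\infty$, so the ARL argument is unchanged.

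Fix $0<a<(1-\theta-b)/\theta$ and a corresponding short window. Choose $(p,\xi)$ as in the proof of (B). Since $r=0$, we have $\xi>0$ and $\omega+\chi=(1+a)\xi$. Take $y=\lfloor(1-\epsilon)k\rfloor$, where $k=\xi n/\log n$. The null probability $q$ that a node has at least $y$ events satisfies
$$
q\le(\mu L)^y/y!=d^{-(1-\epsilon)(\omega+\chi)+o(1)}.
$$

Choose $s$ node-disjoint edges of strength at least $\alpha$. Under $\mathbb Q_e$, phase 3 gives the target of $e$ at least $y$ events with probability tending to one. The argument with the events $F_e$ shows that at least $\frac12sd^{-\chi-\epsilon}$ of these targets are counted, with probability $1-o(1)$.

Every other node has at least as many events as immigrants, and the immigrant counts are independent with their null law. Thus, with probability $1-o(1)$,
$$
K_t-\bar K\ge\tfrac12sd^{-\chi-\epsilon}-sq-\sqrt{dqx}.
$$
By (10), this exceeds $2(\sqrt{2\bar Kx}+x)$ for small $\epsilon$ and large $d$. Successive disjoint windows give a delay of at most $(1+o(1))L$. Now let $a$ increase to $(1-\theta-b)/\theta$. ∎

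*Proof of Proposition 2.* Fix $0<r<r'<(1-\zeta)\rho(\theta,\frac12)$, and put $L=rn/I$. Since $\rho(\theta,\frac12)=\max_{1<p\le2}f(p)$, some $p\in(1,2]$ satisfies (8) with $r'$ in place of $r$.

The hub is Poisson under every hypothesis, and all edges share the same process $w$. As $L\to\infty$, (2) shows that
$$
B=\Big\{\frac\mu2\int_0^Lw_t^2\,dt\le r'n\Big\}
$$
has probability tending to one. Given a hub path in $B$, the statistics $\ell_e$ are independent under the null, with $\mathbb E_0[\mathrm e^{\ell_e}\mid\text{hub}]=1$. By (7),
$$
\mathbb E_0[\mathrm e^{p\ell_e}\mid\text{hub}]=\exp\Big\{\mu\int_0^Lh_p(w_t)\,dt\Big\}\le d^{\,p(p-1)r'}.
$$

Activate each of the $m=d-1$ edges independently with probability $\pi=2s/m$. Let $\Lambda$ be the mixture likelihood ratio, and put $\tilde\Lambda=\Lambda\mathbf 1_B$. Then $\mathbb E_\infty(\Lambda-\tilde\Lambda)=\mathbb P_\infty(B^c)\to0$. Conditioning on the hub and using (7) gives
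$$
\log\mathbb E_\infty\tilde\Lambda^p\le m\pi^p\big(1+d^{\,p(p-1)r'}\big)=o(\log\gamma).
$$
The Hölder argument in the proof of (A) now yields $D^*\ge(1-o(1))\,rn/I$. Let $r$ increase to $(1-\zeta)\rho(\theta,\frac12)$. ∎
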